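\documentclass[preprint,12pt,sort&compress]{elsarticle}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[title]{appendix}
\newtheorem{res}{Result}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\MSE}{\mathrm{MSE}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Optimal stress profiles for accelerated life testing of nondestructive one-shot devices, with and without contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Accelerated life tests are usually optimized within one family of loadings, such as constant, step or progressive stress. This study optimizes over all loadings between two stress limits, including rules that react to observed failures. Under the cumulative exposure model, with a smooth lifetime density and no deadline, the supremum of the Fisher information on the acceleration parameter is found exactly. Its reciprocal is the asymptotic minimax risk over all plans and estimators. Constant stress is optimal at every level of censoring if and only if the hazard rate is nondecreasing, and rapid cycling if and only if the density is log-convex. For lognormal lifetimes, and Log-logistic lifetimes with shape above one, the optimum is of a different type: hold one extreme stress, hold the other for an equal exposure, and then cycle. Progressive stress can always be improved upon. Under contamination, the smallest asymptotic mean square error is obtained jointly over profiles, inspection schedules and influence functions. For analytic densities, one choice of design and tuning serves all contamination levels if and only if the density is log-convex. Finally, the problem with a deadline is solved for exponential lifetimes, where a nonlinear ramp does become optimal.
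\end{abstract}

\begin{keyword}
Nondestructive one-shot device \sep Progressive stress \sep Cumulative exposure \sep Optimal design \sep Robust estimation \sep Log-convexity.
\end{keyword}
\end{frontmatter}

\section{Introduction}
A nondestructive one-shot device (NOSD) can be inspected repeatedly, and each inspection shows only whether it still works. Since such devices are highly reliable, they are studied by accelerated life testing (ALT), and the findings are extrapolated to the use condition through an acceleration parameter. Baghel and Mondal \cite{bm} developed robust inference for Log-logistic NOSD lifetimes under progressive stress, citing the view that this is the most effective kind of loading. They optimized sample allocation and inspection times for given linear ramps. They also observed that no method of tuning their exponential-polynomial divergence (EPD) estimator was best in every scenario. Two questions lie behind that work. Which stress profile is best among all possible ones? Can a good profile remove the need for tuning?

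The design literature mostly fixes the family of profiles in advance. Constant stress was optimized in \cite{chernoff,nm}, step stress in \cite{mn,lin} and linear ramps in \cite{bai}; for cyclic stress, see \cite{jpp} and its references. Ma and Meeker \cite{ma} compared step-up, step-down and constant stress numerically and found that the ranking depends on the model parameters. Hong et al.\ \cite{hong} showed how to evaluate a given time-varying profile, and Liao and Elsayed \cite{liao} studied equivalence between loadings. The closest analytical work is that of Hu et al.\ \cite{hu13,hu15}, who gave conditions under which step-stress plans with few levels match more complicated plans. On the robustness side, M\"uller \cite{muller} treats design and estimation jointly for static regression, and Roy et al.\ \cite{roy} optimize a class of divergences for a fixed sampling model. The optimum over all profiles for a general lifetime distribution does not appear to be known, with or without contamination.

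This study determines that optimum. The starting point is an identity which splits the information from a device into two terms. One term rewards extreme stress at the moment of failure. The other rewards or penalizes accumulated stress according to the curvature of the log-density. The identity gives a sharp bound for every sequential plan and reduces the design problem to a geometric one, which is solved for the Weibull, gamma, lognormal and Log-logistic families. A second identity, for Huber's loss, gives the entire tradeoff between efficiency and robustness.

The scope is as follows. Stress changes act through the cumulative exposure model \cite{nelson}. The tampered failure rate model used in \cite{bm} agrees with it for constant stress and for exponential lifetimes, and is otherwise not covered. The limited resources are the number of devices, the expected number of failures and the stress range. Inspections and stress changes are not priced, and a deadline is imposed only in Section \ref{deadline}.

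Section \ref{model} sets up the model and Section \ref{bound} gives the information bound. Optimal profiles are derived in Section \ref{design}, and contamination is treated in Section \ref{robust}. Section \ref{numerical} applies the results to standard distributions and Section \ref{conclusion} concludes. Proofs are collected in the appendices.

\section{Time-varying stress model}\label{model}
\subsection{Assumptions}
\begin{itemize}
\item The logarithm of stress is rescaled to $x\in[-1,1]$. Under the inverse power law, exposure then accumulates at rate $ae^{bx}$, where $a>0$ and $b>0$ is the acceleration parameter.
\item Device $i$ fails at the time $T_i$ when its exposure $w_i(t)=\int_0^t ae^{bx_i(s)}ds$ reaches a threshold $W_i$. The thresholds are independent copies of $W$, which has pdf $g$, cdf $G$, survival function $S$ and hazard rate $h$.
\item $g=e^{-V}$, where $V$ is twice continuously differentiable on $(0,\infty)$ and
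\begin{equation}\label{cond}
E\big[W^2V'(W)^2+W^2|V''(W)|\big]<\infty .
\end{equation}
\item The vector $\bm\eta$ consists of $\ln a$ and any unknown shape parameters of $g$. The model for $W/a$ is regular in $\bm\eta$, with finite nonsingular information.
\end{itemize}

A \emph{plan} for $N$ devices is any rule which sets each $x_i(t)$ from the failures observed before $t$ and an independent randomization. It may also pause or withdraw devices, in which case their exposure stops growing. Let $\delta_i$ indicate failure and let $w_i$ be the final exposure. Under continuous monitoring, the likelihood is \cite[Section II.7]{abgk}
\begin{equation}\label{lik}
L\propto\prod_{i=1}^N\big\{ae^{bx_i(T_i)}g(w_i)\big\}^{\delta_i}S(w_i)^{1-\delta_i}.
\end{equation}
The information matrix for $(\bm\eta,b)$ is denoted by $M$. Interval counts are a coarsening of these data, so the upper bounds on information given below also hold for NOSD testing.

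For given $(a,b)$, let $z(w)$ be the stress applied at exposure $w$. Its integral $Z(w)=\int_0^w z$ is called the \emph{profile}. The profiles form the set
\[
\cZ=\{Z:\ Z(0)=0,\ |Z(w)-Z(w')|\le|w-w'|\ \text{for all }w,w'\ge0\}.
\]
A profile is \emph{two-level} if $|z|=1$ almost everywhere. Constant extreme stress is $Z(w)=\pm w$. \emph{Rapid cycling} means alternating between $+1$ and $-1$ after short equal exposures, so that $Z$ is close to $0$ although $|z|=1$.

A \emph{mirrored pair} is specified by exposures $0=w_0<w_1<\dots<w_J<\infty$ and signs $z_1,\dots,z_J$. It consists of two groups of equal size, held at $z_j$ and $-z_j$ respectively while their exposure runs from $w_{j-1}$ to $w_j$. Each group is inspected at every $w_j$ and withdrawn at $w_J$. A \emph{mirrored plan} is made of finitely many such pairs. It is an ordinary NOSD experiment, whose clock times are computed from $(a,b)$ as in any locally optimal design.

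\section{Information bound}\label{bound}
At a fixed clock time, the derivative of exposure with respect to $b$ is $Z$. By \eqref{lik}, a failure at exposure $w$ has the score
\[
u_Z(w)=z(w)-V'(w)Z(w),
\]
and a survivor withdrawn at exposure $c$ has the score $-h(c)Z(c)$. Appendix A shows that the information on $b$ from a device with withdrawal exposure $c\in(0,\infty]$ is
\begin{equation}\label{id}
Q_c(Z)=\int_0^c z^2g\,dw+K_c(Z),\qquad
K_c(Z)=\int_0^c V''Z^2g\,dw+S(c)h'(c)Z(c)^2,
\end{equation}
where the last term is absent for $c=\infty$. Put $I(0)=0$ and define
\begin{equation}\label{Ic}
I(c)=G(c)+\max_{Z\in\cZ}K_c(Z),\qquad
\cI(p)=\sup\Big\{\sum_l\omega_lI(c_l):\ \sum_l\omega_lG(c_l)\le p\Big\}
\end{equation}
for $0<p\le1$. The supremum is over finite sets of $c_l\in[0,\infty]$ with probability weights $\omega_l$. The function $I$ is nondecreasing, so $\cI(1)=I(\infty)$.

\begin{res}\label{r1}
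Every plan with $N$ devices and at most $pN$ expected failures satisfies
\begin{equation}\label{main}
M_{bb}\le N\cI(p)-E\sum_{i:\,\delta_i=1}\{1-x_i(T_i)^2\}.
\end{equation}
Conversely, there are mirrored plans with expected failure fraction at most $p$ whose information on $b$ per device is arbitrarily close to $\cI(p)$. For these plans $M_{b\bm\eta}=\bm0$, so nothing is lost by not knowing $\bm\eta$.
\end{res}
\begin{proof}See Appendix B.1.\end{proof}

The last term of \eqref{main} is a price paid by progressive stress. Each failure at an intermediate stress $x$ lowers the bound by $1-x^2$.

\subsection{Minimax estimation}
If failures can be monitored, the bound can be approached without knowing $(a,b)$. The construction combines failure-driven steps \cite{mn} with estimation from a few sample quantiles \cite{ogawa}. Take a mirrored pair with $n$ devices per group, and let $Z$ be the profile of its first group. Write $g_j=g(w_j)$ and $Z_j=Z(w_j)$, with $w_{J+1}=\infty$ and $g_0Z_0=g_{J+1}Z_{J+1}=0$. The cell probabilities, cell scores and information per device are
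\begin{equation}\label{cells}
p_j=G(w_j)-G(w_{j-1}),\qquad
\bar u_j=\frac{g_jZ_j-g_{j-1}Z_{j-1}}{p_j},\qquad
\bar Q=\sum_{j=1}^{J+1}p_j\bar u_j^2 .
\end{equation}
Now end stage $j$ of each group at its $\lfloor nG(w_j)\rfloor$th failure. Let $d_j^+$ and $d_j^-$ be the durations of that stage in the first and second groups, and put
\begin{equation}\label{est}
\hat b=\frac1{2\bar Q}\sum_{j=1}^J g_j(\bar u_j-\bar u_{j+1})\sum_{m=1}^j(w_m-w_{m-1})\ln\frac{d_m^-}{d_m^+}.
\end{equation}

\begin{res}\label{r2}
Let $R_N=\inf\sup_{a,b}E(\tilde b-b)^2$, where the infimum is over all estimators $\tilde b$ and all plans with $N$ devices and at most $pN$ expected failures at every $(a,b)$. Then $NR_N\ge1/\cI(p)$ for every $N$. If $\ln W_1$ and $\ln|W_1-W_2|$ have finite fourth moments, then
\[
\lim_{N\to\infty}NR_N=1/\cI(p),
\]
and weighted averages of the estimators \eqref{est} come arbitrarily close to this limit.
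\end{res}
\begin{proof}See Appendix B.2.\end{proof}

The proof also shows that \eqref{est} is distributed symmetrically about $b$ for every continuous threshold distribution. It therefore stays median unbiased when $g$ is misspecified, provided the acceleration law holds.

\section{Optimal design}\label{design}
It remains to maximize $K_c$. For $v>0$, define the tent
\[
\Lambda_v(w)=(v-|w-v|)_+ .
\]
It describes a \emph{hold--reverse--cycle} test. The device is held at one extreme stress up to exposure $v$, held at the other up to exposure $2v$, and cycled rapidly afterwards.

\begin{res}\label{r3}
\begin{enumerate}
\item[(i)] Constant stress $Z(w)=w$ attains $I(c)$ for every $c$ if and only if $h$ is nondecreasing. In that case it also maximizes $\bar Q$ for every choice of inspection exposures.
\item[(ii)] Rapid cycling is optimal for every $c$, that is $I(c)=G(c)$, if and only if $g$ is log-convex.
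\item[(iii)] Suppose $V''>0$ on $(0,w_*)$ and $V''<0$ on $(w_*,\infty)$, where $0<w_*<\infty$. With $\bar w=\min(w_*,c)$,
\[
I(c)=G(c)+\max_{\bar w/2\le v\le\bar w}K_c(\Lambda_v).
\]
For $c=\infty$, every maximizer of $K_\infty$ is $\pm\Lambda_v$ for some $v\in(w_*/2,w_*)$ satisfying
\begin{equation}\label{foc}
\int_v^{2v}(2v-w)V''(w)g(w)\,dw=0 .
\end{equation}
Moreover, $I(\infty)>1$, and $Q_\infty$ is bounded away from $I(\infty)$ on every family of stresses $z$ of uniformly bounded total variation. Such families include all monotone ramps and all step profiles with a given number of steps.
\end{enumerate}
\end{res}
\begin{proof}See Appendix B.3.\end{proof}

A two-level profile reaches exposure $c$ at clock time $\{c\cosh b-Z(c)\sinh b\}/a$. The two durations in a mirrored pair therefore add up to $2c\cosh(b)/a$, whatever the switching pattern. Thus the gain over a constant-stress pair needs no extra operating time. It does need an inspection at each switch, so that the stress at failure is known. This distinguishes it from cyclic tests that record only whole cycles \cite{jpp}.

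\subsection{Other criteria and several stresses}
\begin{res}\label{r4}
\begin{enumerate}
\item[(i)] Let $M$ be the information matrix of a continuously monitored device with profile $Z$ and withdrawal exposure $c$. There are two-level profiles with finitely many switches and inspections, withdrawn at exposure at most $c$, whose information matrices tend to $M+\bm e_b\bm e_b^T\int_0^c(1-z^2)g\,dw$. Here $\bm e_b$ is the unit vector for $b$.
\item[(ii)] For $p=1$, the mirrored plans of Result \ref{r1} can be chosen to approach the supremum of $\det(M/N)$ over all plans.
\item[(iii)] Let the exposure rate be $a\exp(\bm b^T\bm x)$, with $\bm x$ in a compact set $\mathcal X=-\mathcal X\subset\mathbb R^d$. For every plan with at most $pN$ expected failures there is a finitely supported probability measure $\xi$ on $\mathcal X$ such that
\[
M_{\bm{bb}}/N\preceq\cI(p)\int\bm x\bm x^Td\xi .
\]
Every matrix on the right is a limit of matrices $M_{\bm{bb}}/N$ of such plans with $M_{\bm{b\eta}}=\bm0$.
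\end{enumerate}
\end{res}
\begin{proof}See Appendix B.4.\end{proof}

By (i), any fixed progressive-stress plan with nonsingular information is strictly improved by a two-level plan under the A-criterion adopted in \cite{bm}, and likewise under the D-criterion. By (iii), the choice of time profile separates from the classical choice of a static design $\xi$.

\subsection{Effect of a deadline}\label{deadline}
The two-level replacement in Result \ref{r4}(i) takes longer than the ramp it replaces. A ramp can therefore be useful when time is short. For exponential lifetimes its optimal form can be found. Call a plan \emph{admissible} if no plan with the same $N$ and deadline has an information matrix $M'\succeq M$ with $M'\ne M$.

\begin{res}\label{r5}
Let $g(w)=e^{-w}$, and let the test end at time $\tau_{max}$. An admissible plan applies the same nonrandom nondecreasing stress to all surviving devices, up to null sets. This stress equals $-1$, then follows the ramp
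\begin{equation}\label{ramp}
x(t)=m-b^{-1}-\big\{b^{-2}+\varphi(\tau_{max}-t)-m_0\big\}^{1/2},
\end{equation}
and then equals $+1$. Any phase may be empty. Here $m\in\mathbb R$ and $m_0\ge0$ are constants, and with $q(x)=(x-m)^2+m_0$,
\begin{equation}\label{hjb}
\varphi'=\max_{|x|\le1}ae^{bx}\{q(x)-\varphi\},\qquad\varphi(0)=0 .
\end{equation}
If $b>1$ and $\tau_{max}$ is small enough, some admissible plan consists of the ramp alone.
\end{res}
\begin{proof}See Appendix B.5.\end{proof}

\section{Robustness and tuning}\label{robust}
In this section there is no deadline and $p=1$. Devices are assigned at random to finitely many groups. Each group has a fixed profile and is monitored continuously or at fixed times. An \emph{influence function} for $b$ is a bounded function $\psi$ of a device's record, consisting of its group and outcome. It has mean zero, covariance one with the score for $b$, and covariance zero with the score for $\bm\eta$. If a fraction $r/\sqrt N$ of the records is arbitrary, the usual maximal asymptotic mean square error, multiplied by $N$, is \cite[Chapter 5]{rieder}
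\[
\MSE_r(\psi)=E\psi^2+r^2\|\psi\|_\infty^2 .
\]
This criterion covers minimum EPD and density power divergence estimators with any fixed tuning parameters. Let $\MSE_r^*$ be its infimum over all such plans and all $\psi$.

For $\kappa>0$, let $\rho_\kappa(u)=u^2-(|u|-\kappa)_+^2$ be Huber's loss, and define
\begin{align*}
\Psi_\kappa(w,y)&=g(w)\int_0^{|y|}\!\!\int_{-1}^1\{sV''(w)-\zeta V'(w)\}\,\bm1\{|\zeta-sV'(w)|<\kappa\}\,d\zeta\,ds,\\
H(\kappa)&=\rho_\kappa(1)+\max_{Z\in\cZ}\int_0^\infty\Psi_\kappa(w,Z(w))\,dw,\\
B&=1+\max_{Z\in\cZ}\frac12\int_0^\infty\{-g''(w)\}\min\{Z(w)^2,V'(w)^{-2}\}\,dw .
\end{align*}

\begin{res}\label{r6}
For every $r\ge0$,
\[
1/\MSE_r^*=\sup_{\kappa>0}\{H(\kappa)-r^2\kappa^2\}.
\]
The infimum of the gross-error sensitivity $\|\psi\|_\infty$ over all plans and influence functions is $1/B$. Both infima are approached by mirrored pairs. If $g''\le0$ on a bounded interval and $g''\ge0$ elsewhere, the maximum defining $B$ is attained by $Z(w)=(y-|w-v|)_+$ for some $0\le y\le v$.
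\end{res}
\begin{proof}See Appendix B.6.\end{proof}

The most efficient profile is thus governed by the concavity of $\ln g$, and the most robust one by the concavity of $g$. The latter cycles, holds, reverses and cycles again.

Call a sequence of plans and influence functions $\psi_n$ \emph{universal} if $\MSE_r(\psi_n)\to\MSE_r^*$ for every $r\ge0$. Such a sequence needs no tuning to the contamination level.

\begin{res}\label{r7}
If $g$ is log-convex, then $\MSE_r^*=1+r^2$, and rapid cycling gives a universal sequence. If $g$ is real analytic on $(0,\infty)$ and not log-convex, no universal sequence exists.
\end{res}
\begin{proof}See Appendix B.7.\end{proof}

\section{Numerical illustration}\label{numerical}
Table \ref{tab} lists four standard families, all of which satisfy \eqref{cond}. They also satisfy the moment condition of Result \ref{r2}, because $\ln W$ has all moments and $\int g^s<\infty$ for some $s>1$. The last column follows from Result \ref{r3} and the sign of $V''$.

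\begin{table}[htb]
\caption{Information on $b$ per device without censoring.}\label{tab}
\centering\footnotesize
\begin{tabular}{llccl}
\hline
Distribution&$w^2V''(w)$&Constant stress&$I(\infty)$&Optimal loading\\\hline
Weibull, $\mu\ge1$&$(\mu-1)(1+\mu w^\mu)$&$\mu^2$&$\mu^2$&constant\\
Weibull, $\mu<1$&same&$\mu^2$&$1$&cycling\\
Gamma, $\mu\ge1$&$\mu-1$&$\mu$&$\mu$&constant\\
Gamma, $\mu<1$&same&$\mu$&$1$&cycling\\
Log-logistic, $\mu\le1$&$(\mu-1)(1+2\mu G)-2\mu^2G^2$&$\mu^2/3$&$1$&cycling\\
Log-logistic, $\mu>1$&same&$\mu^2/3$&$>\max(1,\mu^2/3)$&$\Lambda_v$\\
Lognormal, $\sigma$&$\sigma^{-2}(1-\ln w)-1$&$\sigma^{-2}$&$>\max(1,\sigma^{-2})$&$\Lambda_v$\\\hline
\end{tabular}
\end{table}

For the Log-logistic distribution with $\mu=1$, cycling triples the information of the best constant-stress test. For the lognormal distribution with $\sigma=1$, constant stress and cycling both give $1$. With $\phi$ the standard normal pdf,
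\[
K_\infty(\Lambda_1)=\phi(0)-\int_0^{\ln2}y(2e^{-y}-1)^2\phi(y)\,dy
\ge\phi(0)\Big\{\frac94-\frac32\ln2-\frac12(\ln2)^2\Big\}>0.38 .
\]
In general $K_\infty(Z)\le E[W^2V''(W)]_+$, which here equals $\phi(0)<0.40$. Hence the gain lies between $38\%$ and $40\%$. For the Log-logistic shape $\mu=2.7$ used in the simulations of \cite{bm}, the same upper bound limits the gain over constant stress to $16\%$.

In the four families, $w^2g''/g=(wV')^2-w^2V''$ is a convex quadratic in $w^\mu$, $w$, $G(w)$ and $\ln w$ respectively, and it is positive for large $w$. So the last statement of Result \ref{r6} applies to all of them. By Result \ref{r7}, Log-logistic lifetimes admit a universal sequence exactly when $\mu\le1$.

\section{Conclusion}\label{conclusion}
Under cumulative exposure and without a deadline, the best stress loading for estimating the acceleration parameter is determined by the shape of the lifetime density. Two stress levels suffice, and reacting to observed failures does not raise the bound. The same reduction gives the best tradeoff between efficiency and robustness, and shows when design alone removes the tuning problem.

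Several questions remain open. The problem with a deadline is solved here only for exponential lifetimes. For A-optimality and for quantiles at the use condition, two levels are shown to suffice, but the switching pattern is not determined. Result \ref{r7} does not cover data-driven tuning rules that fail to be asymptotically linear. Finally, rapid cycling relies on the assumption that a change of stress causes no damage in itself, which should be checked for the device at hand.

\begin{appendices}
\section{Description of the score $u_Z$}
By \eqref{cond}, the functions $wg$ and $w^2V'g$ have integrable derivatives, so they have limits at $0$ and $\infty$. These limits are zero, because $g$ and $wV'g$ are integrable while $1/w$ is integrable at neither end. Since $|Z(w)|\le w$, the functions $gZ$ and $V'Z^2g$ also vanish at both ends.

From $u_Zg=(gZ)'$ we obtain
\begin{equation}\label{means}
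Eu_Z(W)=0,\quad E[u_Z(W)\mid W>c]=-h(c)Z(c),\quad E[u_Z(W)\mid w_{j-1}<W\le w_j]=\bar u_j .
\end{equation}
Let $u_{Z,c}$ equal $u_Z$ on $(0,c]$ and $-h(c)Z(c)$ beyond $c$, with $u_{Z,0}=0$. Then $Q_c(Z)=Eu_{Z,c}^2$, which is nondecreasing in $c$ by \eqref{means}. Direct differentiation gives
\[
u_Z^2g=z^2g+V''Z^2g-(V'Z^2g)'.
\]
This is the one-dimensional integration by parts associated with the Brascamp--Lieb inequality \cite{bl}. Integrate it over $(0,c)$, add $S(c)h(c)^2Z(c)^2$, and use $g(h-V')=Sh'$. This proves \eqref{id} for every Lipschitz function $Z$ with $Z(0)=0$.

Three approximation facts are used below. The second is the chattering construction of control theory \cite{young}.
\begin{itemize}
\item[(F1)] $\cZ$ is compact under locally uniform convergence. By \eqref{cond} and dominated convergence, $K_c$ is continuous on $\cZ$, and so is the map $Z\mapsto V'Z\in L^2(G)$.
\item[(F2)] Each $Z\in\cZ$ is a locally uniform limit of two-level profiles $Z_n$ with finitely many switches. Indeed, divide $[0,n]$ into cells of length $1/n$. On each cell use slope $+1$ and then $-1$, matching $Z$ at the endpoints, and use slope $+1$ beyond $n$. The derivatives $z_n$ are bounded and their integrals over intervals converge, so $z_n\to z$ weakly in $L^2(G)$.
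\item[(F3)] Take nested finite sets of inspection exposures whose union is dense in $(0,c)$, each containing $c$ if $c<\infty$. They may include any prescribed finite set of switches. By \eqref{means} and martingale convergence, the cell score $\bar u$ tends to $u_{Z,c}$ in $L^2(G)$. The scores for $\bm\eta$ converge in the same way.
\end{itemize}
By (F1), the maximum in \eqref{Ic} exists. By \eqref{id} and (F2), $I(c)=\sup_ZQ_c(Z)$. In particular, $I$ is bounded and nondecreasing.

\section{Proof of Results}
\subsection{Proof of Result \ref{r1}}
By \eqref{lik}, the score for $b$ is a sum $\sum_iU_i$ over devices. Fix $i$, and condition on the randomization and the other thresholds. Run the plan as though device $i$ could not fail. This gives a profile $Z_i$, an exposure $c_i(t)$ at time $t$ and a final exposure $c_i$, none of which depends on $W_i$. The real test coincides with this run up to and including $T_i$. Hence
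\[
U_i=u_{Z_i,c_i}(W_i),\qquad EU_i=0,\qquad EU_i^2=EQ_{c_i}(Z_i),\qquad E\delta_i=EG(c_i).
\]

The contribution of device $i$ to the score at time $t$ is $U_i(t)=u_{Z_i,c_i(t)}(W_i)$. By \eqref{means}, it is the conditional expectation of $U_i$ given the randomization, the other thresholds and the history up to $t$. It is also determined by that history. So it is a square integrable martingale for the observed filtration. Its paths have locally bounded variation and jump only at $T_i$. A tie $T_i=T_j<\infty$ requires $W_i$ to equal a value fixed by the conditioning, and so has probability zero. Distinct devices therefore have zero quadratic covariation, and $EU_iU_j=0$ for $i\ne j$. By \eqref{id},
\[
M_{bb}=\sum_iEQ_{c_i}(Z_i)\le\sum_iEI(c_i)-\sum_iE\int_0^{c_i}(1-z_i^2)g\,dw .
\]
The last sum is the expectation in \eqref{main}. The mean of a bounded random vector lies in the convex hull of its range. Apply this to $(G(c_i),I(c_i))$ with $i$ chosen uniformly. Since $\sum_iEG(c_i)\le pN$, it gives $\sum_iEI(c_i)\le N\cI(p)$, which proves \eqref{main}.

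Conversely, choose $(\omega_l,c_l)$ nearly attaining $\cI(p)$. For each $c_l>0$, apply (F2) to a maximizer of $K_{c_l}$, and then apply (F3). This gives a mirrored pair with $w_J\le c_l$ and $\bar Q$ arbitrarily close to $I(c_l)$. Give it the fraction $\omega_l$ of the devices. The two groups of a pair have the same cell probabilities and the same scores for $\bm\eta$, while their scores for $b$ are opposite. Hence $M_{b\bm\eta}=\bm0$. \qed

\subsection{Proof of Result \ref{r2}}
Fix $a$. The likelihood \eqref{lik} is positive and continuously differentiable in $b$, and its score has mean zero. The van Trees inequality \cite{gl} then bounds the Bayes risk from below by the reciprocal of the sum of the prior mean of $M_{bb}$ and the Fisher information of the prior. A squared-cosine prior on an interval of length $2\ell$ in $(0,\infty)$ has information $\pi^2/\ell^2$. Result \ref{r1} gives $R_N\ge\{N\cI(p)+\pi^2/\ell^2\}^{-1}$. Letting $\ell\to\infty$ proves the lower bound.

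For the upper bound, let $\hat w_j^\pm$ be the $\lfloor nG(w_j)\rfloor$th smallest threshold in each group. Put $\hat w_0^\pm=0$ and $D_j^\pm=\hat w_j^\pm-\hat w_{j-1}^\pm$, which is positive for large $n$. Since $d_j^\pm=D_j^\pm e^{\mp bz_j}/a$,
\[
\ln(d_j^-/d_j^+)=2bz_j+\ln(D_j^-/D_j^+).
\]
Summation by parts gives $\sum_jg_jZ_j(\bar u_j-\bar u_{j+1})=\bar Q$. Hence $\hat b-b$ is given by \eqref{est} with $D$ in place of $d$. Its law is free of $(a,b)$, and exchanging the groups shows that it is symmetric.

Let $\hat G^\pm$ be the empirical cdfs of the thresholds. Since $g_j>0$, the Bahadur representation \cite{ghosh} gives $g_j(\hat w_j^\pm-w_j)=G(w_j)-\hat G^\pm(w_j)+o_p(n^{-1/2})$. Expanding the logarithms, we get
\begin{align*}
\hat b-b&=\frac1{2\bar Q}\sum_{j=1}^Jg_j(\bar u_j-\bar u_{j+1})(\hat w_j^--\hat w_j^+)+o_p(n^{-1/2})\\
&=\frac1{2\bar Q}\int\bar u\,d(\hat G^+-\hat G^-)+o_p(n^{-1/2}).
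\end{align*}
Thus $\sqrt{2n}(\hat b-b)$ is asymptotically normal with mean zero and variance $1/\bar Q$.

To obtain convergence of second moments, let $\epsilon=\min_j(w_j-w_{j-1})/4$. Hoeffding's inequality gives $P(|\hat w_j^\pm-w_j|>t)\le Ce^{-nt^2/C}$ for $0<t\le\epsilon$ and a constant $C$. On the event that all these deviations are at most $\epsilon$, $|\hat b-b|$ is bounded by a constant times their maximum. So $n(\hat b-b)^2$ is uniformly integrable on that event, whose complement has exponentially small probability. Also,
\[
|\ln D_j^\pm|\le\max_i|\ln W_i|+\max_{i\ne i'}\big|\ln|W_i-W_{i'}|\big|,
\]
so $E(\hat b-b)^4=O(n^2)$. By the Cauchy--Schwarz inequality the complement is negligible. Hence $2nE(\hat b-b)^2\to1/\bar Q$.

Finally, take the pairs constructed in B.1, discard any with $\bar Q_l=0$, and use $n_l=\lfloor\omega_lN/2\rfloor$. There are at most $pN$ failures. Averaging the independent estimators with weights proportional to $\omega_l\bar Q_l$ gives the limiting normalized risk $1/\sum_l\omega_l\bar Q_l$. This is arbitrarily close to $1/\cI(p)$. \qed

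\subsection{Proof of Result \ref{r3}}
(i) Write $S_j=S(w_j)$ and $h_j=h(w_j)$, with $h_0=0$. Given survival to $w_{j-1}$, a device survives to $w_j$ with probability $S_j/S_{j-1}$. The derivative of the logarithm of this probability with respect to $b$ is $-(h_jZ_j-h_{j-1}Z_{j-1})$. Adding the information from these successive Bernoulli trials gives
\[
\bar Q=\sum_{j=1}^J\frac{S_{j-1}S_j}{S_{j-1}-S_j}(h_jZ_j-h_{j-1}Z_{j-1})^2 .
\]
If $h$ is nondecreasing, then
\[
|h_jZ_j-h_{j-1}Z_{j-1}|\le h_j|Z_j-Z_{j-1}|+(h_j-h_{j-1})|Z_{j-1}|\le h_jw_j-h_{j-1}w_{j-1}.
\]
So $Z(w)=w$ maximizes $\bar Q$, and by (F3) it maximizes $Q_c$. Conversely, suppose $h'(c)<0$. Reversing the stress on $(c-\epsilon,c)$ changes $Q_c$ by $-4c\epsilon S(c)h'(c)+O(\epsilon^2)$, which is positive for small $\epsilon$.

(ii) We have $1/h(w)=\int_0^\infty e^{V(w)-V(w+t)}dt$. If $V''\le0$ on $[c,\infty)$, the integrand is nondecreasing in $w\ge c$, and so $h'(c)\le0$. For log-convex $g$ this gives $K_c\le0=K_c(0)$. If instead $V''>0$ on some interval, a small tent supported there has $K_\infty>0$.

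(iii) Given $Z$, put $y=|Z(\bar w)|$ and $v=(\bar w+y)/2\in[\bar w/2,\bar w]$. The Lipschitz condition gives
\begin{align*}
|Z(w)|&\le\min(w,\ y+\bar w-w)=\Lambda_v(w),&&w\le\bar w,\\
|Z(w)|&\ge(y+\bar w-w)_+=\Lambda_v(w),&&w\ge\bar w .
\end{align*}
Replacing $Z$ by $\Lambda_v$ therefore cannot decrease the integral in $K_c$. The boundary term is unchanged if $c\le w_*$. It does not decrease if $w_*<c<\infty$, because $h'(c)\le0$ by the proof of (ii). This proves the formula for $I(c)$.

Let $c=\infty$. Equality in this comparison forces $|Z|=\Lambda_v$, and hence $Z=\pm\Lambda_v$. The derivative of $K_\infty(\Lambda_v)$ in $v$ is four times the left side of \eqref{foc}. It is positive at $w_*/2$ and negative at $w_*$, so a maximizing $v$ is interior and solves \eqref{foc}. Also, $K_\infty(\Lambda_{w_*/2})>0$, so $I(\infty)>1$.

Suppose that $Q_\infty(Z_n)\to I(\infty)$ and that the $z_n$ have uniformly bounded variation. By Helly's selection theorem, a subsequence converges pointwise to some $z$. Dominated convergence gives $Q_\infty(Z)=I(\infty)$. By \eqref{id}, $|z|=1$ almost everywhere and $Z=\pm\Lambda_v$. This is impossible, since $\Lambda_v$ is constant beyond $2v$. \qed

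\subsection{Proof of Result \ref{r4}}
(i) Take $Z_n$ from (F2). As functions of $W$, the scores for $\bm\eta$ do not depend on the profile. So $M_{\bm{\eta\eta}}$ is unchanged. By (F1) and (F2), $u_{Z_n,c}\to u_{Z,c}$ weakly in $L^2(G)$, so the cross terms tend to $M_{b\bm\eta}$. By \eqref{id}, $Q_c(Z_n)\to Q_c(Z)+\int_0^c(1-z^2)g\,dw$. Now apply (F3).

(ii) For fixed $b$, the data of any plan are determined by the variables $W_i/a$ and the randomization. Hence $M_{\bm{\eta\eta}}\preceq NI_{\bm\eta}$, where $I_{\bm\eta}$ is the information in $W/a$. Therefore
\[
\det(M/N)\le\det(M_{\bm{\eta\eta}}/N)\,M_{bb}/N\le\det(I_{\bm\eta})\,I(\infty).
\]
The mirrored pairs of B.1 with $c=\infty$ have block diagonal $M$, and by (F3) they approach this bound.

(iii) Let $C\succeq0$ and $\varrho=\max_{\mathcal X}\|C^{1/2}\bm x\|$. For a vector profile $\bm Z$, apply \eqref{id} to each coordinate of $C^{1/2}\bm Z$ and add. The total is
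\[
\int_0^c\|C^{1/2}\bm z\|^2g\,dw+K_c\big(\|C^{1/2}\bm Z\|\big)\le\varrho^2I(c),
\]
because $\|C^{1/2}\bm Z\|$ is $\varrho$-Lipschitz and vanishes at zero. The argument of B.1 now gives $Tr(CM_{\bm{bb}})/N\le\cI(p)\max_{\mathcal X}\bm x^TC\bm x$.

The symmetric matrices dominated by some $\cI(p)\int\bm x\bm x^Td\xi$ form a closed convex set. If $M_{\bm{bb}}/N$ lay outside it, a strictly separating functional would have the form $Tr(C\,\cdot)$ with $C\succeq0$. This contradicts the last inequality. For attainment, allocate the fraction $\xi(\{\bm x\})$ of the devices to a mirrored plan that switches between $\bm x$ and $-\bm x$. \qed

\subsection{Proof of Result \ref{r5}}
The argument uses the dynamic programming equation known from the pricing of a single item \cite{gvr}. Since $V''=h'=0$, the proof of Result \ref{r1}, applied to linear combinations of the two scores, gives
\[
M=E\sum_{i:\,\delta_i=1}(1,x_i(T_i))^T(1,x_i(T_i)).
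\]
Plans can be randomized, so the attainable matrices form a convex set. An admissible $M$ therefore maximizes $Tr(CM)$ for some nonzero $C\succeq0$. After scaling, $q(x)=(1,x)C(1,x)^T$ is either $1$ or of the stated form. Define $\varphi$ by \eqref{hjb}. Its right side is Lipschitz in $\varphi$, is positive for $\varphi<\max q$, and vanishes at $\max q$. Hence $\varphi'>0$.

Condition as in B.1. Let $\lambda(t)$ and $\bar S(t)$ be the hazard rate and survival function of device $i$ in clock time, with $\lambda=0$ during pauses. Evaluating $\varphi$ and $\varphi'$ at $\tau_{max}-t$, we have
\[
-\frac d{dt}(\bar S\varphi)=\bar S(\lambda\varphi+\varphi')\ge\bar S\lambda\,q(x_i(t)).
\]
Integrating and summing over devices gives $Tr(CM)\le N\varphi(\tau_{max})$. Equality holds exactly when, for almost every $t$, each survivor is on test at a maximizer in \eqref{hjb}.

Suppose $x_1$ and $x_2$ are maximizers for values $\varphi_1<\varphi_2$. Adding the two optimality inequalities gives $(e^{bx_1}-e^{bx_2})(\varphi_2-\varphi_1)\ge0$. So the maximizer is nondecreasing in $t$, and it is unique except at countably many times. If $q=1$, it is always $+1$. Otherwise, an interior maximizer is the smaller root of $b\{q(x)-\varphi\}+2(x-m)=0$, which is \eqref{ramp}.

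Finally, take $m=1$, $m_0=0$ and $b>1$. At $\varphi=0$ the unique maximizer is $1-2/b\in(-1,1)$, and it stays interior when $\tau_{max}$ is small. The resulting plan is the only maximizer of $Tr(CM)$, so it is admissible. \qed

\subsection{Proof of Result \ref{r6}}
We first show that
\begin{equation}\label{hub}
E\rho_\kappa(u_Z)\le\rho_\kappa(1)+\int_0^\infty\Psi_\kappa(w,Z(w))\,dw,
\quad\text{with equality for two-level }Z .
\end{equation}
The method is to remove a term linear in $z$ by an exact derivative, as in Miele \cite{miele}. Let
\[
A_\pm(y)=\tfrac12\{\rho_\kappa(y+1)\pm\rho_\kappa(y-1)\}.
\]
Since $\rho_\kappa$ is even and convex, $\rho_\kappa(z-y)\le A_+(y)-zA_-(y)$ for $|z|\le1$, with equality at $z=\pm1$. From $\rho_\kappa''=2\cdot\bm1_{(-\kappa,\kappa)}$ and integration by parts,
\[
A_-'(y)=\int_{-1}^1\bm1\{|\zeta-y|<\kappa\}\,d\zeta,\qquad
A_-(y)-A_+'(y)=\int_{-1}^1\zeta\,\bm1\{|\zeta-y|<\kappa\}\,d\zeta .
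\]
Put $F(w)=g(w)\int_0^{Z(w)}A_-(sV'(w))\,ds$. Then, almost everywhere,
\begin{align*}
F'&=zgA_-(V'Z)+g\int_0^Z\{sV''A_-'(sV')-V'A_-(sV')\}\,ds,\\
gA_+(V'Z)&=g\rho_\kappa(1)+g\int_0^ZV'A_+'(sV')\,ds .
\end{align*}
Both integrands are odd in $s$. Adding the two equations gives
\[
g\{A_+(V'Z)-zA_-(V'Z)\}=g\rho_\kappa(1)+\Psi_\kappa(w,Z)-F'.
\]
Since $|A_-(y)|\le2|y|$, we have $|F|\le w^2|V'|g$, which vanishes at $0$ and $\infty$. Integration proves \eqref{hub}.

The bound $|\Psi_\kappa(w,Z(w))|\le g(w^2|V''|+w|V'|)$ shows that the right side of \eqref{hub} is continuous on $\cZ$. So the maximum defining $H$ exists, and (F2) gives $\sup_ZE\rho_\kappa(u_Z)=H(\kappa)$.

Next, divide \eqref{hub} by $2\kappa$ and let $\kappa\downarrow0$. The left side tends to $E|u_Z|$. For almost every $s>0$, the inner integral in $\Psi_\kappa$, divided by $2\kappa$, tends to $s(V''-V'^2)\bm1\{|sV'|<1\}$. Its absolute value is at most $s(|V''|+V'^2)$, because the range of $\zeta$ has length at most $2\kappa$ and its midpoint lies between $0$ and $sV'$. Since $g''=g(V'^2-V'')$, dominated convergence gives
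\[
E|u_Z|\le1-\frac12\int_0^\infty g''\min(Z^2,V'^{-2})\,dw,
\]
again with equality for two-level $Z$. The right side is continuous on $\cZ$, so $\sup_ZE|u_Z|=B$.

We now use Hampel's clipping argument \cite{hampel}. For $|y|\le\kappa$,
\begin{equation}\label{dual}
2yu-y^2\le\rho_\kappa(u),
\end{equation}
with equality when $y$ is $u$ clipped to $[-\kappa,\kappa]$. For a given plan, let $u=u_Z(W)$, where $Z$ is the profile of the device's group. The observed score is a conditional expectation of $u$, so $E\psi u=1$. Take $t=1/\MSE_r(\psi)$, $y=t\psi$ and $\kappa=t\|\psi\|_\infty$ in \eqref{dual}. This gives
\[
t=2t-t^2\MSE_r(\psi)\le H(\kappa)-r^2\kappa^2 .
\]

Conversely, fix $\kappa$. By (F2) and (F3), there is a mirrored pair whose cell score $\bar u$ has $E\rho_\kappa(\bar u)$ arbitrarily close to $H(\kappa)>0$. Let $y$ be $\bar u$ clipped to $[-\kappa,\kappa]$, and put $t=Ey\bar u>0$ and $\psi=y/t$. This $\psi$ changes sign between the two groups. It therefore has mean zero and is orthogonal to the scores for $\bm\eta$, so it is an influence function. Equality in \eqref{dual} gives
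\[
E\rho_\kappa(\bar u)-r^2\kappa^2\le2t-t^2\MSE_r(\psi)\le1/\MSE_r(\psi).
\]
This proves the formula for $\MSE_r^*$. Similarly, $1=E\psi u\le B\|\psi\|_\infty$ for every plan, and $\psi=\mathrm{sgn}(\bar u)/E|\bar u|$ approaches equality along suitable mirrored pairs.

For the last statement, let the interval have endpoints $v_1\le v_2$, and put
\begin{equation}\label{env}
\Lambda(w)=\big(\min\{|Z(v_1)|+w-v_1,\ |Z(v_2)|+v_2-w\}\big)_+ .
\end{equation}
This is a tent with $\Lambda(0)=0$. By the Lipschitz condition, $|Z|\le\Lambda$ on $[v_1,v_2]$ and $|Z|\ge\Lambda$ elsewhere. Replacing $Z$ by $\Lambda$ cannot decrease the integral defining $B$. \qed

\subsection{Proof of Result \ref{r7}}
Write $I=I(\infty)$. Suppose that $g$ is log-convex. Then $Eu^2\le I=1$ for every plan. Since $E\psi u=1$, we get $\|\psi\|_\infty^2\ge E\psi^2\ge1$, and so $\MSE_r^*\ge1+r^2$. Take two-level profiles $Z_n\to0$. By (F1), $u_{Z_n}-z_n\to0$ in $L^2(G)$. With sufficiently fine inspections, the corresponding mirrored pairs have $E|\bar u|\to1$. Then $\psi_n=\mathrm{sgn}(\bar u)/E|\bar u|$ satisfies $\|\psi_n\|_\infty\to1$, so $\MSE_r(\psi_n)\to1+r^2$ for every $r$.

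Now suppose that $g$ is analytic and not log-convex, and that $\psi_n$ is universal. Let $u_n$ be the variable $u$ of B.6 for the $n$th plan. Since $\sup_\kappa H(\kappa)=\sup_ZEu_Z^2=I$, taking $r=0$ gives $E\psi_n^2\to1/I$. Result \ref{r6} also gives $\|\psi_n\|_\infty\ge1/B$ and $\MSE_r^*\le(1+r^2)/B^2$. Taking $r$ arbitrarily large shows that $\|\psi_n\|_\infty\to1/B$. Consequently,
\begin{align*}
0\le E(\psi_n-u_n/I)^2&=E\psi_n^2-2/I+Eu_n^2/I^2\le E\psi_n^2-1/I\to0,\\
E\big|\,\|\psi_n\|_\infty|u_n|-\psi_nu_n\big|&=\|\psi_n\|_\infty E|u_n|-1\le\|\psi_n\|_\infty B-1\to0 .
\end{align*}
The first line implies $Eu_n^2\to I$ and $E|\psi_nu_n-u_n^2/I|\to0$. Together with the second, it gives $E\big||u_n|/B-u_n^2/I\big|\to0$. These expectations are averages over groups. We can therefore select one profile $Z_n$ from each plan such that
\begin{equation}\label{select}
\{I-Q_\infty(Z_n)\}+E\big||u_{Z_n}|/B-u_{Z_n}^2/I\big|\to0 .
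\end{equation}

By (F1), a subsequence converges to some $Z$, which maximizes $K_\infty$ by \eqref{id}. The proof of Result \ref{r3}(ii) shows that $K_\infty(Z)>0$. So there is an interval $[v_1,v_2]$ on which $V''>0$ and $Z\ne0$. On this interval $|Z|$ must equal the envelope \eqref{env}, since otherwise a replacement inside the interval would increase $K_\infty$. Hence $Z(w)=\varsigma(w-w^\circ)$ on a subinterval, for constants $\varsigma=\pm1$ and $w^\circ$.

On that subinterval, $\int|z_n-\varsigma|=\int(1-\varsigma z_n)\to0$. So $u_{Z_n}$ converges there in measure to $\varsigma\{1-(w-w^\circ)V'(w)\}$. By \eqref{select}, this continuous function takes values in $\{0,\pm I/B\}$, and is therefore constant. Analyticity gives $(w-w^\circ)V'(w)=C$ on all of $(0,\infty)$. Since $g$ is not constant, $C\ne0$ and hence $w^\circ\le0$. Thus $g\propto(w-w^\circ)^{-C}$, and integrability requires $C>1$. Such a density is log-convex, which is a contradiction. \qed
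\end{appendices}

\end{document}
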